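# BANDIT BASED CLINICAL TRIALS WITH A PRESCRIBED NULL LAW: SHARP LIMITS ON PATIENT BENEFIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit based trial can recommend the new drug when enough patients have been allocated to it. The Type-1 error of this test is known exactly if the allocations have a prescribed law whenever the therapies are identical. We determine how far such a trial can favour the better therapy, for independent outcomes observed without delay.

When the prescribed law is complete randomization, we find the optimal benefit for $K$ arms and outcomes in $[0,1]$. Our other results concern two arms with success probabilities in $(0,1)$. If the null allocation sequence is a Pólya urn, the inferior arm receives at least $N^{\gamma-o(1)}$ of $N$ patients almost surely, and we find the sharp $\gamma$. If only the urn's counts are prescribed, the optimal expected number is logarithmic, with a sharp constant above that of Lai and Robbins. Finally, one design has a closed-form Type-1 error at every $N$, attains the Lai–Robbins constant, and matches the asymptotic local power of a static trial.

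## 1 INTRODUCTION

Consider a trial run as a stochastic bandit with $K$ arms. Arm $k$ yields independent outcomes with law $F_k$ on $[0,1]$ and mean $\mu_k$. A *design* allocates each patient using all earlier allocations and outcomes, and possibly randomization. Let $s_N^k$ count the first $N$ patients who receive arm $k$. A *null* is an instance in which all the $F_k$ are equal.

In a *binary trial*, arm 1 is the new drug (ND) and arm 2 is the standard of care (SOC). Their success probabilities are $p_1,p_2\in(0,1)$, and the nulls are $p_1=p_2$. Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, and put
$$q_k=1-p_k,\qquad \Delta=p_1-p_2,\qquad \kappa=\mathrm{kl}(p_2,p_1).$$

The BBECT design (Abdulla and Ramprasath 2021) allocates by UCB1 (Auer et al. 2002), so that $E(s_N^2)\le 8\log N/\Delta^2+O(1)$ when $\Delta>0$. It recommends ND if more than 60% of the patients received it. This cutoff comes from simulation, and the reported error rates vary with the success probability. The authors ask for a closed form for the Type-1 error, and they note that their sample size exceeds that of a static trial.

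We ask what a design of this kind can achieve if its null behaviour is fixed beforehand. A design *mimics* a law $Q$ if its allocation sequence has law exactly $Q$ under every null. A weaker requirement prescribes only the null law of $s_N^1$, for every $N$. We prove four results, the last three for binary trials with $\Delta>0$.

- Mimicking complete randomization confines the expected allocation proportions to an explicit convex set, whose best point is attainable in the limit (Theorem 1).
- Mimicking a Pólya urn has optimal almost sure growth $s_N^2=N^{\gamma+o(1)}$, where $1/\gamma-1+\log\gamma=\kappa$ (Theorem 2).
- Requiring only uniform null counts makes $(s_N^2+1)/(N+1)$ an exact p-value. The optimal $E(s_N^2)$ is then asymptotic to $(1/\kappa+q_2/\Delta)\log N$ (Theorem 3).
- Another explicit count law permits $E(s_N^2)\sim\log N/\kappa$ together with the asymptotic local power of a static trial (Theorem 4).

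None of our designs needs to know $N$, the gap, or which arm is better.

### 1.1 Literature Survey

Recommending the most played arm was analysed in (Bubeck et al. 2011). Limit laws for the counts of UCB1 appear in (Kalvit and Zeevi 2021) and (Chen and Lu 2025), and for Thompson sampling in (Han 2026). Tests based on allocation probabilities were developed in (Barnett et al. 2023) and (Deliu et al. 2021). For binary outcomes their null law depends on the common success probability, which can be removed by conditioning on the total successes (Zetterstrom et al. 2026). These works start from an algorithm and study its null law. We start from the null law and optimize over all algorithms.

Our target laws are known to arise at isolated parameter values. Play-the-winner (Zelen 1969) tosses fair coins when $p_1=p_2=1/2$. Thompson sampling has uniform counts when $p_1=p_2=1$ (Kalvit and Zeevi 2021). We know of no earlier sharp bounds for designs that have these laws under every null.

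The unconstrained benchmark is (Lai and Robbins 1985). If the expected inferior count is $o(N^b)$ for every $b>0$ and every binary instance, then $\liminf E(s_N^2)/\log N\ge1/\kappa$ when $\Delta>0$.

Several of our ingredients are borrowed. The lower bounds use changes of measure, as in (Garivier et al. 2019) and, for a starved better arm, (Fan and Glynn 2021). Exact mimicry resembles perfect security in steganography (Cachin 2004). Lemma 1 is a sequential use of the residual law in a maximal coupling. Section 2.3 combines Fisher's conditional test with recursive calibration in the manner of error spending (Lan and DeMets 1983).

## 2 ANALYSIS OF DESIGNS WITH A PRESCRIBED NULL LAW

Null probabilities are written $P_0$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the instance.

In a binary trial we may draw each arm's outcomes in advance. Let $U$ be the number of successes among the first $m$ outcomes of arm 1, and $V$ the number among the first $n$ of arm 2. Put $t=m+n$ and $S=S_{m,n}=U+V$. The bound for sampling without replacement in (Hoeffding 1963) gives, for $u/m\ge y/t$,
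$$P_0(U\ge u\mid S=y)\le\exp\Big(-\max\Big\{m\,\mathrm{kl}\big(\tfrac um,\tfrac yt\big),\ n\,\mathrm{kl}\big(\tfrac{y-u}n,\tfrac yt\big)\Big\}\Big).\tag{1}$$
The left side is Fisher's one-sided p-value.

More generally, let $a$ be an allocation string and $x$ an outcome string of the same length. Call $\pi(a,x)\in[0,1]$ a *permutation p-value* if, for all $a,x,z$, at most a fraction $z$ of the reorderings $x'$ of $x$ have $\pi(a,x')\le z$. For a law $Q$ on allocation sequences, $Q(a)$ is the probability of the prefix $a$, and $ak$ is $a$ followed by $k$.

**Lemma 1** Let $Q$ and $R$ be laws on allocation sequences, and let $\pi$ be a permutation p-value. There is a design that mimics $Q$ and draws its allocations from $R$ until the history $(a,x)$ first violates
$$R(ak)\,\pi(a,x)\le Q(ak)\quad\text{for all arms }k.\tag{2}$$

*Proof.* Call the design active until (2) first fails. Under a null, the outcomes may be drawn in advance in patient order. Let $\mathcal B_t$ be the unordered collection of the first $t$ outcomes. Given $\mathcal B_t$, all orderings are equally likely, whatever the null.

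For $a$ of length $t$, let $\rho(ak)$ be the conditional null probability, given $\mathcal B_t$, that the first $t+1$ allocations are $ak$ and are all made while active. The design can compute this number. Given the ordered outcomes $x$, the event has probability at most
$$R(ak)\,\mathbf 1\{R(ak)\pi(a,x)\le Q(ak)\}.$$
Averaging over orderings gives $\rho(ak)\le Q(ak)$.

Once inactive, the design chooses $k$ with probability proportional to $Q(ak)-\rho(ak)$, and arbitrarily if all these numbers vanish.

Suppose inductively that the first $t$ allocations have law $Q$ given $\mathcal B_t$. The conditional probability of allocating $a$ and then being inactive is
$$Q(a)-\sum_k\rho(ak)=\sum_k\big(Q(ak)-\rho(ak)\big).$$
Hence $ak$ has conditional probability $Q(ak)$. Outcome $t+1$ is independent of $\mathcal B_t$ and these allocations, so the same holds given $\mathcal B_{t+1}$. □

We apply the lemma in consecutive blocks whose lengths are determined by past allocations. Within a block, the target is $Q$ conditioned on past allocations, and $\pi$ is evaluated on the block's own data. The choices of $R$ and $\pi$ may use everything observed before the block. The resulting design still mimics $Q$.

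### 2.1 Complete Randomization

Let $w^0$ be the uniform vector on $K$ arms. For a probability vector $w$, put
$$F_w=\sum_kw_kF_k,\qquad I(w)=\sum_kw_k\,\mathrm{KL}(F_k\|F_w),\qquad \Psi(w)=I(w)-\mathrm{KL}(w\|w^0).$$
Here $I(w)$ is the mutual information between arm and outcome. Both $I$ and $\Psi$ are concave and continuous. Define
$$\mu^*=\max\Big\{\sum_kw_k\mu_k:\ \Psi(w)\ge0\Big\}.$$

**Theorem 1** Let $Q$ allocate independently and uniformly, and let the $F_k$ be arbitrary laws on $[0,1]$.

(a) For every design that mimics $Q$ and every $N$, the vector $w_k=E(s_N^k)/N$ satisfies $\Psi(w)\ge0$.

(b) One design mimics $Q$ and, on every instance, has $\sum_k\mu_ks_N^k/N\to\mu^*$ almost surely.

*Proof.* (a) Compare the instance with the null $F_w$. By the chain rule, the divergence between the two laws of the history is $NI(w)$. By data processing, this is at least the divergence between the laws of the allocations, which is $N\log K$ minus their entropy. Subadditivity and concavity of entropy bound the latter divergence below by $N\,\mathrm{KL}(w\|w^0)$.

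(b) *The design.* Block $j=3,4,\dots$ has $j^2$ patients. Divide $[0,1]$ into $J$ equal cells, where $J$ is the largest power of 2 not exceeding $\log j$. Let $I_j,\Psi_j$ be the functions above with outcomes replaced by cells. The partitions increase and generate the Borel sets, so $I_j\uparrow I$ pointwise.

Estimate the means and cell probabilities from the first $j-1$ patients of block $j-1$. Let $\hat w_j$ maximize the estimated mean outcome subject to the estimated $\Psi_j$ being nonnegative. If the estimates are undefined, take $\hat w_j=w^0$. Put
$$\varepsilon_j=1/\log j,\qquad w_j=(1-\varepsilon_j)\hat w_j+\varepsilon_jw^0.$$
The law $R$ allocates independently, using $w^0$ for the first $j$ patients and $w_j$ for the rest.

After $t$ patients of the block, let $I^{\rm emp}$ be the empirical mutual information of the arm-by-cell table. Take
$$\pi=\min\{1,(t+1)^{KJ}e^{-tI^{\rm emp}}\}.$$
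By the entropy bounds on multinomial coefficients, a table has permutation probability at most $(t+1)^Je^{-tI^{\rm emp}}$. At most $(t+1)^{(K-1)J}$ tables have given margins. Thus $\pi$ is a permutation p-value, and Lemma 1 applies. Condition (2) always holds for the first $j$ allocations.

*The choice of $w_j$.* If all $F_k$ are equal, the limit is trivial. Otherwise $I(w^0)>0$. By Hoeffding's inequality and Borel–Cantelli, all estimation errors are eventually at most $j^{-1/3}$. The modulus of continuity of $x\log x$ then shows that $\Psi_j$ is estimated uniformly within $O(j^{-1/4})$. Concavity gives, for large $j$,
$$\Psi(w_j)\ge\Psi_j(w_j)\ge\varepsilon_jI_j(w^0)-O(j^{-1/4})\ge c\varepsilon_j.$$

If $w^*$ attains $\mu^*$, then $\Psi((1-\delta)w^*+\delta w^0)>0$ for each $\delta\in(0,1)$. This vector is therefore eventually feasible for the estimated problem. It follows that $\sum_kw_{j,k}\mu_k\to\mu^*$.

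*Condition (2).* Run block $j$ under $R$ without interruption. Except with probability $2KJj^2e^{-2j^{1/3}}$, every table entry is within $t^{2/3}$ of its mean for all $j\le t\le j^2$. On this event, concavity of $I_j$ gives
$$-\log\pi\ge jI_j(w^0)+(t-j)I_j(w_j)-O(tj^{-1/4}),$$
while
$$\log\frac{R(ak)}{Q(ak)}\le(t-j)\,\mathrm{KL}(w_j\|w^0)+O(tj^{-1/4}).$$
The first bound exceeds the second for large $j$. By Borel–Cantelli, all but finitely many blocks follow $R$ throughout and have allocation proportions $w_j+o(1)$. Each block is a vanishing fraction of the trial so far, which proves (b). □

For binary outcomes $F_w$ is Bernoulli, so (a) needs mimicry only under Bernoulli nulls. At $(p_1,p_2)=(0.6,0.4)$, the least possible share of SOC is about 0.402.

### 2.2 The Pólya Urn

After $m$ allocations to arm 1 and $n$ to arm 2, the Pólya urn chooses arm 2 with probability $(n+1)/(m+n+2)$. Its count $s_N^2$ is uniform on $\{0,\dots,N\}$.

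**Theorem 2** Consider binary trials with $p_1>p_2$, and let $\gamma\in(0,1)$ solve $1/\gamma-1+\log\gamma=\kappa$.

(a) Every design that mimics the urn has $\liminf\log s_N^2/\log N\ge\gamma$ almost surely.

(b) One design, symmetric in the arms, mimics the urn and has $\log s_N^2/\log N\to\gamma$ almost surely on every such instance.

*Proof.* (a) Let $Q$ be the urn's law. Let $Q'$ choose arm 2 with $\gamma$ times the urn's probability, and let $Z_t$ be the ratio $Q'/Q$ at the first $t$ allocations. Under the null $(p_1,p_1)$, $Z_t$ is a mean-one martingale in the filtration of the allocations.

Fix $\varepsilon>0$. By Ville's inequality, the event
$$\{\exists t:\ s_t^2=n,\ \log Z_t>(\kappa+2\varepsilon)n+2b\}$$
has null probability at most $e^{-(\kappa+2\varepsilon)n-2b}$. Of the outcomes of arm 2, it involves only the first $n$. Let $L_n$ be their likelihood ratio for $p_2$ against $p_1$. The intersection of the event with $\{\log L_n\le(\kappa+\varepsilon)n+b\}$ has true probability at most $e^{-\varepsilon n-b}$.

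Sum over $n$ and let $b\to\infty$. Since $n^{-1}\log L_n\to\kappa$, there is almost surely a finite $b'$ with
$$\log Z_t\le(\kappa+2\varepsilon)s_t^2+b'\quad\text{for all }t.\tag{3}$$

We may assume that arm 1 is used infinitely often. Let $n(m)$ be the count of arm 2 just before the $(m+1)$-th use of arm 1. At that moment $\log Z_t=n(m)\log\gamma+y_m+b'$, where
$$y_m=-b'+\sum_{i<m}\log\Big(1+(1-\gamma)\frac{n(i)+1}{i+1}\Big)\longrightarrow\infty.$$
Since $\kappa-\log\gamma=(1-\gamma)/\gamma$, inequality (3) gives
$$(1-\gamma)n(m)\ge\gamma'y_m,\qquad \gamma'=\frac{1-\gamma}{(1-\gamma)/\gamma+2\varepsilon}.$$
Consequently $y_{m+1}\ge y_m+\log(1+\gamma'y_m/(m+1))$ for large $m$.

Fix $0<\gamma''<\gamma'$. For large $m_0$, the sequence $(m/m_0)^{\gamma''}$, $m\ge m_0$, satisfies the reverse recursion and starts below $y_{m_0}$. By induction it stays below $y_m$. Thus $\liminf\log n(m)/\log m\ge\gamma''$.

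Now use $s_N^2\ge n(s_N^1-1)$ and $s_N^1+s_N^2=N$, and let $\gamma''\uparrow\gamma'$ and $\varepsilon\downarrow0$. This proves (a). The argument used only $p_1\ne p_2$, so arm 1 also receives at least a positive power of $N$ patients.

(b) *The design.* Suppose a block starts after $t_0$ patients. Put
$$k=1+\min(s_{t_0}^1,s_{t_0}^2),\qquad\varepsilon=1/\log(k+2),$$
$$B=\lceil(t_0+2)k^{-2/3}\rceil,\qquad L=\lceil(t_0+2)k^{-1/3}\rceil.$$
The block has $L$ patients. Label the empirically worse arm 2, and let $r$ be its urn probability at the start of the block. Define
$$\phi(\lambda,r)=\frac{\mathrm{kl}(\lambda r,r)}{\lambda r},\qquad e(r)=\mathrm{kl}\big(p_2,\ rp_2+(1-r)p_1\big).$$
Obtain $\hat e$ by substituting the empirical success rates. Let $\lambda$ be the least number in $[\varepsilon,1]$ with
$$\phi(\lambda,r)\le\max\{\hat e(r)-\varepsilon,0\}.$$
If the empirical rates are undefined, equal, or not both in $(0,1)$, take $\lambda=1$.

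The law $R$ follows the urn for $B$ patients. It then chooses arm 2 with $\lambda$ times the current urn probability. Apply Lemma 1 with Fisher's p-value.

*One block.* By (a), almost surely $k\ge t_0^c$ eventually. By the law of the iterated logarithm, the empirical rates are eventually within $k^{-1/3}$ of the truth. Consider such a block, run under $R$ without interruption, and put $\theta=k^{-1/9}$.

Let $X_t$ be a sum of indicators and $\Lambda_t$ the sum of their conditional probabilities. Ville's inequality for $\exp(\pm\theta X_t-(e^{\pm\theta}-1)\Lambda_t)$ gives
$$|X_t-\Lambda_t|\le\theta(\Lambda_t+k^{1/3})\quad\text{for all }t,\tag{4}$$
except with probability $2e^{-k^{1/9}}$. Apply this to the patients and to the successes on each arm within the block. By conditional Borel–Cantelli, all four bounds hold in all late blocks.

By induction on $t$, (4) keeps the within-block count $n_t$ of arm 2 below $2rL$. Its urn probability therefore stays at $r(1+O(k^{-1/3}))$. Both $rB$ and $(1-r)B$ are at least $k^{1/3}$. Writing $\nu_t=r(B+\lambda(t-B))$, we obtain for $B\le t\le L$
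$$n_t=\nu_t(1+O(\theta)),\qquad t-n_t\ge(1-r)t(1-O(\theta)).\tag{5}$$
Both within-block success rates are within $O(\theta)$ of the truth.

If $\lambda=1$, condition (2) is automatic. Otherwise $\hat e(r)>\varepsilon$, which forces $1-r\ge c\varepsilon$. Then (1) and (5) give
$$-\log\pi\ge\nu_t\big(e(r)-O(k^{-1/10})\big).$$

After time $B$, each allocation to arm 2 adds $\log\lambda$ to $\log(R/Q)$. Each allocation to arm 1 adds
$$\log\frac{1-\lambda r}{1-r}+O(rk^{-1/3}/\varepsilon)=O(r/\varepsilon).$$
Using (5) and $rt\le\nu_t/\varepsilon$, and including either possible next allocation, we get
$$\log(R/Q)\le\nu_t\big(\phi(\lambda,r)+O(k^{-1/10})\big).$$
Since $\phi(\lambda,r)\le e(r)-\varepsilon+O(k^{-1/3})$, condition (2) holds throughout all late blocks.

*Successive blocks.* Let $\ell$ be the increase of $\log(t_0+2)$ over a block. By (5), $\log(1+s^2)$ increases by $(\lambda+O(\theta))\ell$, and $\log(1+s^1)$ increases by at least $(1-O(\theta))\ell$. Also $\sum\theta\ell<\infty$, because $k\ge t_0^c$.

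So, up to summable errors, $\log r$ decreases and $\log(1-r)$ increases. Hence $r$ converges to a limit below 1. A positive limit would give $\limsup\lambda<1$ and thus $\log r\to-\infty$, a contradiction. Therefore $r\to0$.

As $r\to0$, we have $\phi(\lambda',r)\to1/\lambda'-1+\log\lambda'$ for fixed $\lambda'$, and $\hat e(r)-\varepsilon\to\kappa$. Thus $\limsup\lambda\le\gamma$. Summing over blocks, and noting that $\ell\to0$, completes the proof. □

### 2.3 Prescribing Only the Counts

A test like BBECT's needs only the null law of the counts. For binary trials, define
$$T_{m,n}=\{s^1_{m+n+1}\ge m+1\}.$$
We wish to have $P_0(T_{m,n})=\alpha_{m,n}$ under every null, for a given array in $[0,1]$ that is nonincreasing in $m$ and nondecreasing in $n$. Set $\alpha_{m,-1}=0$ and $\alpha_{-1,n}=1$, and put
$$f_{m,n}=\alpha_{m,n}-\alpha_{m,n-1},\qquad g_{m,n}=\alpha_{m-1,n}-\alpha_{m,n}.$$

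Let $G^k_{m,n}$ be the event that the counts visit $(m,n)$ and arm $k$ is chosen there. Then
$$T_{m,n}=T_{m,n-1}\sqcup G^1_{m,n},\qquad T_{m-1,n}=T_{m,n}\sqcup G^2_{m,n}.\tag{6}$$
The requirement is therefore equivalent to $P_0(G^1_{m,n})=f_{m,n}$ and $P_0(G^2_{m,n})=g_{m,n}$. The events $G^k_{m,n}$ and $T_{m,n}$ depend only on the randomization and the first $m$ and $n$ outcomes of the two arms.

The *calibrated design* acts as follows at $(m,n)$ when $S=y$. It chooses arm 1 if $U>\tau$ and arm 2 if $U<\tau$, and it randomizes if $U=\tau$. The cutoff $\tau=\tau_{m,n}(y)$ and the randomization are set so that
$$P_0(G^1_{m,n}\mid S=y)=f_{m,n},\qquad P_0(G^2_{m,n}\mid S=y)=g_{m,n}.\tag{7}$$

This is possible by induction on $m+n$. The origin is visited with probability $f_{0,0}+g_{0,0}=1$. Any other state has conditional visiting probability $f_{m-1,n}+g_{m,n-1}=f_{m,n}+g_{m,n}$, where terms with a negative index are zero. Null probabilities given $S$ do not depend on the success probability, so one design serves every null. If $\alpha_{n,m}=1-\alpha_{m,n}$, it is symmetric in the arms.

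**Lemma 2** The calibrated design has the following properties.

(i) If $G^2_{m,n}$ can occur with $U=u$ and $S=y$, then $P_0(U\ge u\mid S=y)\ge f_{m,n}$.

(ii) Fix $m$ and $x$, and let $b_n(y)=P_0(G^2_{m,n},U<x\mid S_{m,n}=y)$. If $g_{m,n}$ is nonincreasing for $n\ge n_0$, then for such $n$, under every null,
$$P_0(G^2_{m,n},U<x)\ge E_0\min\{g_{m,n},\,b_{n_0}(S_{m,n_0})\}.$$

*Proof.* In (i) we have $u\le\tau$, so $G^1_{m,n}\subseteq\{U\ge u\}$ on $\{S=y\}$.

For (ii), arm 2 is chosen at the lowest values of $U$, and $G^2_{m,n-1}$ implies a visit to $(m,n)$. Hence
$$\begin{aligned}b_n(y)&=\min\{g_{m,n},\,P_0(\text{visit }(m,n),\,U<x\mid S_{m,n}=y)\}\\&\ge\min\{g_{m,n},\,E_0[b_{n-1}(S_{m,n-1})\mid S_{m,n}=y]\}.\end{aligned}\tag{8}$$
By Jensen's inequality, $E_0\min\{g_{m,n},b_i(S_{m,i})\}$ is nondecreasing for $n_0\le i\le n$. □

**Lemma 3** Suppose the array satisfies these two conditions.

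(A) For $m,n\ge1$ we have $f_{m,n}\ge1/(4t^3)$. If also $n\le m$, then $f_{m,n}\ge1/(6nm^{1+1/n})$.

(B) For all large $m$, $g_{m,n}$ is nonincreasing in $n\ge m^2$.

Then, for $p_1>p_2$, the calibrated design satisfies
$$E(s_N^2)\le(1+o(1))\frac{\log N}\kappa+\sum_{m\ge0}\ \sum_{m^2\le n<N}P(G^2_{m,n}),\tag{9}$$
$$P(G^2_{m,n})\le Ce^{-cm}g_{m,n}\qquad(n\ge m^2).\tag{10}$$

*Proof.* We have $s_N^2=\sum_{m+n<N}\mathbf 1(G^2_{m,n})$, and for each $n$ at most one of these events occurs. Consider $1\le n<m^2$, and fix $0<\delta<\Delta/3$. The terms with $|U/m-p_1|>\delta$ or $|V/n-p_2|>\delta$ have expected total at most
$$\sum_m2m^2e^{-2m\delta^2}+\sum_n2e^{-2n\delta^2}<\infty.$$

For the other terms, Lemma 2(i), (1) and Pinsker's inequality give
$$\tfrac12\min(m,n)(\Delta-2\delta)^2\le\log(4t^3).$$
Since $t\le2m^2$, outside finitely many states this forces $n\le C\log m\le m$ and $S/t\ge p_1-2\delta$. A second use of (1) gives
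$$n\,\mathrm{kl}(p_2+\delta,p_1-2\delta)\le(1+1/n)\log N+\log(6n).$$
Counting the possible $n$ and letting $\delta\downarrow0$ proves (9).

For (10), use the null $(p_2,p_2)$. The likelihood ratio is $(p_1/p_2)^U(q_1/q_2)^{m-U}$. It is bounded for bounded $m$, so assume $m$ is large. At $U=p_2m$ it equals $e^{-\kappa m}$. Choose $\delta>0$ so that it is at most $e^{-cm}$ whenever $U<x=(p_2+2\delta)m$.

Take $n_0=m^2$. If $y\le(p_2+\delta)(m+n_0)$, then Lemma 2(i), (1) and (A) exclude $G^2_{m,n_0}\cap\{U\ge x\}$ on $\{S=y\}$. Thus $b_{n_0}(y)=g_{m,n_0}$ for these $y$. Lemma 2(ii) and Hoeffding's inequality yield
$$P_0(G^2_{m,n},U\ge x)\le e^{-2\delta^2m^2}g_{m,n}.$$
The likelihood ratio never exceeds $(p_1/p_2)^m$, so (10) follows. □

**Theorem 3** Consider binary trials with $p_1>p_2$. If a design has $s_N^2$ uniform on $\{0,\dots,N\}$ for every $N$ under every null, then
$$\liminf_{N\to\infty}\frac{E(s_N^2)}{\log N}\ge\frac1\kappa+\frac{q_2}\Delta.$$
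The calibrated design attains this value as a limit on every such instance.

*Proof.* Here
$$\alpha_{m,n}=\frac{n+1}{t+2},\qquad f_{m,n}=\frac{m+1}{(t+1)(t+2)},\qquad g_{m,n}=\frac{n+1}{(t+1)(t+2)}.$$

*Lower bound.* Put $n_*=\lfloor(1-\varepsilon)\log N/\kappa\rfloor$. Under the null $(p_1,p_1)$, the event $\{s_N^2<n_*\}$ has probability $n_*/(N+1)$. With true probability tending to 1, the likelihood ratio of the first $n_*$ outcomes of arm 2 is at most $N^{1-\varepsilon/2}$. Hence $P(s_N^2<n_*)\to0$, and the states with $n<n_*$ contribute $(1-o(1))n_*$ to $E(s_N^2)$.

Comparison with the null $(p_2,p_2)$ gives $P(G^2_{m,n})\ge(q_1/q_2)^mg_{m,n}$. For each fixed $m$, the states with $n_*\le n<N-m$ therefore contribute at least $((q_1/q_2)^m-o(1))\log N$. Since $\sum_m(q_1/q_2)^m=q_2/\Delta$, the bound follows.

*Upper bound.* Condition (A) holds, and $g_{m,n}$ is nonincreasing for $n\ge m$. Fix $m$, work under the null $(p_2,p_2)$, and take $x=1$ in Lemma 2.

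Arm 1 almost surely reaches $m$ patients, and $U=0$ has positive probability. So some state $(m,n_1)$ is visited with $U=0$ and $S=y_1$ with positive probability. By (8), $b_n(y)>0$ whenever $n\ge n_1$ and $y_1\le y\le y_1+n-n_1$. Since $g_{m,n}\to0$, Lemma 2(ii) gives
$$\liminf_{n\to\infty}\frac{P_0(G^2_{m,n},U=0)}{g_{m,n}}\ge P_0\big(b_{n_0}(S_{m,n_0})>0\big).$$
The right side tends to 1 as $n_0\to\infty$.

Thus $P(G^2_{m,n})=((q_1/q_2)^m+o(1))/n$ for each fixed $m$. Insert this in (9). Dominated convergence applies by (10), because $g_{m,n}\le1/(n+1)$. □

## 3 A CLOSED-FORM DESIGN COMPARED TO STATIC TRIALS AND BBECT

The term $q_2/\Delta$ arises because uniform counts force the design to neglect an arm for long periods. A slightly lighter tail removes it. For real $x\ge y\ge1$, put
$$z(x,y)=\frac{x^{1/y}(x-y)}{\sqrt y},\qquad A(x,y)=\frac1{2(1+z(x,y))}.$$
Define the array by
$$\begin{gathered}\alpha_{m,n}=A(m,n)\ \ (m\ge n\ge1),\qquad\alpha_{m,0}=0\ \ (m\ge1),\\ \alpha_{0,0}=\tfrac12,\qquad\alpha_{n,m}=1-\alpha_{m,n}.\end{gathered}\tag{11}$$

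**Theorem 4** In binary trials, the calibrated design for (11) has the following properties.

(a) For every $N$ and $0\le m<N$, recommending ND when $s_N^1>m$ has Type-1 error exactly $\alpha_{m,N-1-m}$ under every null $p_1=p_2$.

(b) For every $p_1>p_2$, $E(s_N^2)/\log N\to1/\kappa$.

(c) Fix $\alpha,p\in(0,1)$ and real $h_1,h_2$. Use the least cutoff in (a) whose Type-1 error is at most $\alpha$. If $p_k=p+h_k/\sqrt N$, the power tends to
$$\Phi\Big(\frac{h_1-h_2}{2\sqrt{p(1-p)}}-\Phi^{-1}(1-\alpha)\Big),$$
where $\Phi$ is the standard normal distribution function. This is the limiting power of the balanced static Z-test.

*Proof.* (a) Put $\zeta=x^{1/y}/\sqrt y$ and $\eta=\log x/y^2+1/(2y)$. Then $1+z\le\zeta x\le x^{1+1/y}$, and
$$z_x=\zeta\Big(1+\frac1y-\frac1x\Big)\ge\frac{1+z}x,\qquad-z_y=z\eta+\zeta\ge\frac{1+z}{2y}.\tag{12}$$
Thus the array has the required monotonicity, and (6) and (7) give (a).

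(b) Integrating (12) gives $f_{m,n}\ge A(m,n)/(2n)$ for $2\le n\le m$, and this also holds for $n=1$. Likewise $f_{m,n}\ge A(n,m)/n$ for $1\le m<n$. Since $A(x,y)\ge\frac12x^{-1-1/y}$, condition (A) follows.

When $y\ge4$ and $z\ge3$,
$$\partial_y\log(-A_x)\ge-\eta-\frac1{y^2}+\frac{2z\eta}{1+z}\ge\frac\eta2-\frac1{y^2}\ge0.$$
Hence $g_{m,n}=A(n,m)-A(n,m-1)$ is nonincreasing in $n\ge m^2$ for large $m$. This is (B).

We have $g_{0,n}=0$ for $n\ge1$. For $m\ge1$ and $n\ge2m$, we have $g_{m,n}\le A(n,m)\le\sqrt m\,n^{-1-1/m}$. So $\sum_ng_{m,n}=O((m+1)^{3/2})$, and by (10) the double sum in (9) is bounded. The design is symmetric, so the Lai–Robbins lower bound applies and gives equality.

(c) The chosen cutoff, with $n=N-1-m$, has $m-n=O(\sqrt N)$ and $\alpha_{m,n}\to\alpha$. For integers $x,y$, define
$$M(m,n,x,y)=P_0(T_{m,n},U\ge x\mid S=y),$$
$$H(m,n,x,y)=P_0(U\ge x\mid S=y).$$
Let $\xi$ be Bernoulli with mean $y/t$. Use (6) and condition on the last outcome of the appropriate arm:
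$$M(m,n,x,y)=\begin{cases}E\,M(m-1,n,x-\xi,y-\xi),&x>\tau_{m,n}(y),\\ f_{m,n}+E\,M(m,n-1,x,y-\xi),&x\le\tau_{m,n}(y).\end{cases}$$

These recursions define a Markov chain that moves backwards through the counts. Steps of the first kind raise $\alpha_{m,n}$. Steps of the second kind lower it by $f_{m,n}$, which we record as a cost.

Fix a small $\delta>0$. Stop at the first step $\sigma$ at which $\alpha_{m,n}\notin[\delta,1-\delta]$ or the total cost reaches 1. By (12), $|A_x|$ and $|A_y|$ are at least $2A^2/\sqrt N$. So each step before the last changes $\alpha_{m,n}$ by at least $2\delta^2/\sqrt N$. Over those steps the decreases total less than 1, and hence the increases total less than 2. Therefore $\sigma=O(\sqrt N)$.

Use subscripts $0$ and $\sigma$ for initial and final values. At the stop, one of three cases holds:

- The cost is at least 1.
- $\alpha_\sigma<\delta$, so the cost is at least $\alpha_0-\delta$.
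- $\alpha_\sigma>1-\delta$, so $M_\sigma\ge H_\sigma-\delta$ by (6) and (7).

Iterating the recursion therefore gives
$$M_0\ge E\min\{\alpha_0,H_\sigma\}-\delta.\tag{13}$$

Start from any $y$ with $|y-pN|\le N^{2/3}$, and from
$$x=x(y)=\Big\lceil ym/t+\tfrac12\Phi^{-1}(1-\alpha)\sqrt{Np(1-p)}\Big\rceil.$$
The two kinds of step change $x-ym/t$ by $-(\xi-y/t)n/(t-1)$ and $(\xi-y/t)m/(t-1)$ respectively. This quantity is thus a martingale with increments bounded by 1, and it moves by $O_P(N^{1/4})$ before the stop.

The hypergeometric central limit theorem now gives $H_0\to\alpha$ and $H_\sigma\to\alpha$ in probability, uniformly over these starting points. Since $M_0\le H_0$ and $\delta$ is arbitrary, (13) gives $M_0\to\alpha$.

Thus the symmetric difference of $T_{m,n}$ and $\{U\ge x(S)\}$ has null probability tending to zero. The laws of the two fixed samples under the local alternatives are contiguous to the null $(p,p)$, so the same is true under those alternatives. Finally, $U-Sm/t=(mn/t)(U/m-V/n)$, and the two-sample central limit theorem gives the stated power. □

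As an illustration, take BBECT's sample size $N=668$. Recommending ND when it receives at least 406 patients, or 60.8%, has Type-1 error $A(405,262)\approx0.0498$ for every common success probability.

Part (c) also gives a sample size. For fixed $\alpha$ and Type-2 error $\beta<1-\alpha$, as $p_1,p_2\to p$, it suffices to enrol
$$N=(1+o(1))\,\frac{4p(1-p)\big(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\big)^2}{\Delta^2}$$
patients along the local alternatives in (c). This is the static formula.

Table 1 compares the leading terms. They describe large $N$ and are not predictions for $N=668$.

Table 1: Allocations to the inferior arm in binary trials.

| Null requirement | Leading behaviour | At $(p_1,p_2)=(0.6,0.4)$ |
|---|---|---|
| Sequence is fair coin tossing | Linear, by Theorem 1 | $0.402\,N$ |
| Sequence is a Pólya urn | $N^{\gamma+o(1)}$, almost surely | $\gamma\approx0.686$ |
| Counts are uniform | $(1/\kappa+q_2/\Delta)\log N$, in mean | $15.3\log N$ |
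| Counts follow (11) | $\log N/\kappa$, in mean | $12.3\log N$ |
| None (BBECT's bound) | $8\log N/\Delta^2$, in mean | $200\log N$ |

The actual count under UCB1 concentrates near $2\log N/\Delta^2$ (Chen and Lu 2025), which is $50\log N$ here.

## 4 FUTURE DIRECTIONS

Our Type-1 errors are exact at every $N$, but the attained benefit and power are asymptotic. Their values at practical trial sizes remain to be computed. The calibrated design can be tabulated by a forward recursion over $O(N^4)$ states. We have no comparable implementation of Lemma 1.

Mimicry fixes only the marginal law of the allocations. It does not make them independent of the outcomes, and our guarantees do not cover time trends or delayed responses. It would also be useful to determine the optimal expected inferior count for the Pólya urn, for which Theorem 2 gives only a lower bound.
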